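\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bidle}{b_i^{\mathrm{idle}}}
\newcommand{\bbusy}{b_i^{\mathrm{busy}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{When Truthful Sensing Is Free: Optimal Spectrum Auctions with Joint Revelation of Valuations and Sensing Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sale of a channel that may be occupied to cognitive radios (CRs) with independent valuations, each of which can misreport its valuation and its sensing decision together. Nadendla, Brahma and Varshney found the optimal auction for a given fusion rule, honest sensing and regular valuations. We optimize fusion, allocation and payments jointly. For binary decisions, with no regularity and arbitrary correlation among sensors, the moderator earns exactly what it could earn by reading every sensor itself. The auction is ex post truthful if the winner's payment may depend on whether a collision occurs. If each decision is correlated with the others, payments based on reports alone give the same utility with Bayesian truthfulness. The ex post result extends to several independent channels and unit-demand CRs. We then treat soft decisions with three or more levels, where the Cr\'emer--McLean condition fails. Here we assume conditionally i.i.d.\ sensors with a finite alphabet, and i.i.d.\ valuations whose virtual valuation increases at a rate bounded away from zero. If the lowest virtual valuation is positive, the same benchmark is attained exactly, with Bayesian truthfulness, in every sufficiently large network. Otherwise a loss may be unavoidable, but it is exponentially smaller than the loss from discarding the winner's sensing decision.
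\end{abstract}

\section{Introduction}

A cognitive radio (CR) network may use a licensed channel only while the primary user (PU) is silent. A moderator that sells access to such a channel needs two kinds of information: how much each CR values it, and whether it is idle. Both come from the CRs. A CR's sensing decision changes the moderator's estimate of the collision risk, and it also changes the CR's own estimate of what the channel is worth. A CR may therefore gain by distorting its two reports together.

Nadendla, Brahma and Varshney \cite{NBV} posed the problem of maximizing the moderator's utility in this setting. Their main theorem \cite[Theorem 1]{NBV} gives the optimal auction when the fusion rule is fixed, sensing is honest and valuations are regular. To discourage false sensing reports, they remove the winner's decision from the fusion rule, and they show that the resulting loss vanishes as the network grows \cite[Theorems 4 and 5]{NBV}.

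This leaves three gaps. A fusion rule that ignores the bids cannot accept more risk for a more valuable transmission. Discarding a sensing decision wastes information. Finally, the incentive constraint on bids in \cite{NBV} averages over the CR's own sensing decision, although the CR knows that decision when it bids. In this paper we optimize over all mechanisms, under incentive constraints that cover every joint misreport.

\subsection{Recent Work}

Our treatment of valuations, including ironing, is Myerson's \cite{Myerson}. Cr\'emer and McLean \cite{CM} and McAfee and Reny \cite{MR} showed how bets on the other bidders' reports elicit correlated information at no cost, or almost none. Their condition is that no type's belief is a mixture of the other types' beliefs. The closest general result to ours is due to Farinha Luz \cite{FL}. For bidders who have information besides their valuations, he bounds revenue through a relaxed problem and gives a condition under which the bound is attained, unifying \cite{Myerson} and \cite{CM}. We follow the same plan, and our Bayesian result for binary decisions uses the Cr\'emer--McLean device directly. That device is not available for soft decisions: with two PU states and conditionally independent sensors, all of a CR's possible beliefs lie on one line segment.

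Payments that depend on information revealed after the sale go back to Hansen \cite{Hansen} and to Riordan and Sappington \cite{RS}. Mezzetti \cite{Mezzetti} and Bergemann \emph{et al.} \cite{Bergemann} use such information to implement efficient allocations with interdependent values. In \cite{Bergemann}, agents hold both preferences and signals about a common state, as they do here, and per-click pricing is shown to suffice when the click-through rate is common. Our contract reduces to this kind of pricing when collisions are free. We differ in maximizing the utility of a seller who bears a state-dependent cost and who observes the state of a channel only by allocating it.

For large markets, McLean and Postlewaite \cite{MP} obtain efficient auctions using subsidies that become small as each bidder's information becomes less important. Our concern is the seller's optimum, and we give conditions under which the subsidy is exactly zero in a finite network. We use convexity of the interim utility, as in Rochet \cite{Rochet}. Sato and Shirakawa \cite{SS} use this convexity in a model with a binary state and conditionally independent signals, where the aim is to allocate as often as possible. In the CR literature, Duan \emph{et al.} \cite{Duan} deter false sensing reports by punishments triggered by collisions.

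\subsection{Contributions}

Let $U^*$ be the best utility available to a moderator that reads all sensors directly and has to elicit only the valuations, which are independent. Our contributions are as follows.
\begin{itemize}
\item For binary decisions, we attain $U^*$ with an ex post truthful auction in which the winner pays one price after a successful transmission and another after a collision (Theorem \ref{thm:hard}). Neither regularity nor independence of the sensors is needed. If each decision is correlated with the others, $U^*$ is also attained by a Bayesian truthful auction whose payments depend on reports alone, as in \cite{NBV}.
\item We show that $U^*$ is at least the value given by \cite[Theorem 1]{NBV} for every fusion rule, and give a condition under which it is strictly larger (Lemma \ref{lem:compare}).
\item We extend the ex post optimum to several independent PU channels, with binary decisions and at most one channel per CR (Theorem \ref{thm:multi}). The case of several PUs was left for future work in \cite{NBV}.
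\item For soft decisions in a symmetric network (Assumption \ref{assm:soft}), we attain $U^*$ exactly for all large network sizes, with Bayesian truthfulness, if the lowest virtual valuation is positive (Theorem \ref{thm:soft}). This last condition cannot simply be dropped. Without it, our loss is still exponentially smaller than that of any auction that sells only to the highest bidder and ignores its sensing decision (Theorem \ref{thm:lower}, for three or more levels).
\end{itemize}

\section{System Model}

We keep the model of \cite{NBV}: there are $N\ge 2$ risk-neutral CRs, one PU channel, and a moderator that both fuses the sensing decisions and runs the auction. We write $x^+=\max\{x,0\}$.

\subsection{Sensing Model}

The channel is idle ($H_0$) or busy ($H_1$), with prior probabilities $\pi_0,\pi_1>0$. Let $I$ be the indicator of $H_0$. The $i^{th}$ CR privately obtains a decision $u_i$ from a finite alphabet. Decisions are \emph{hard} if the alphabet is $\{0,1\}$ and \emph{soft} if it is larger. The joint law $\mu_h(\bu)=P(H_h,\bu)$ is commonly known and satisfies $\mu_0(\bu)>0$ for all $\bu$. It is otherwise arbitrary. The posterior odds of a busy channel and the posterior probability of an idle one are
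\[
L(\bu)=\frac{\mu_1(\bu)}{\mu_0(\bu)},\qquad g(\bu)=\frac{1}{1+L(\bu)}.
\]

\subsection{Auction Model}

The $i^{th}$ CR values an idle channel at $t_i$ and a busy one at zero. The valuation $t_i$ has distribution function $F_i$ and a continuous positive density $p_i$ on $[a_i,z_i]$, where $0\le a_i<z_i<\infty$. The valuations are independent of each other and of $(I,\bu)$.

Each CR reports a bid $v_i\in[a_i,z_i]$ and a decision $\tilde u_i$. From the reports, the moderator chooses allocations $\psi_i\ge0$ with $\sum_i\psi_i\le1$, and it collects bounded payments $b_i$. With participation cost $c_p\ge 0$ and collision cost $c\ge0$, the payoffs of the $i^{th}$ CR and of the moderator are
\[
I\psi_it_i-b_i-c_p\qquad\text{and}\qquad \sum_i b_i-c(1-I)\sum_i\psi_i .
\]
Payments are \emph{report-only} if they are functions of the reports. They are \emph{collision-contingent} if they may also depend on $I$ when the channel is allocated. The payments in \cite{NBV} are report-only. The moderator there is fined for each collision, however, so it has the information that contingent payments require.

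\subsection{Some Definitions: Truthfulness, Rationality and Virtual Valuations}

Let $U_i(v,j\mid t,h)$ be the expected payoff of the $i^{th}$ CR from reporting $(v,j)$, given $t_i=t$ and $u_i=h$, when the others report truthfully. Write $U_i(t,h)=U_i(t,h\mid t,h)$. Let $U_0$ be the moderator's expected payoff under truthful reports.

\begin{defn}\label{def:truthful}
A mechanism is \emph{Bayesian truthful} if it is incentive compatible and individually rational, that is,
\begin{equation}\label{eq:ic}
U_i(t,h)\ge\max\{0,\;U_i(v,j\mid t,h)\}\qquad\text{for all } i,t,h,v,j.
\end{equation}
It is \emph{ex post truthful} if these inequalities also hold conditionally on every $(\bt_{-i},\bu_{-i})$. In both cases the expectation over the PU state is retained.
\end{defn}

Ex post truthfulness implies \eqref{eq:ic}. In turn, \eqref{eq:ic} implies the \emph{averaged constraints}
\begin{equation}\label{eq:avg}
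\bar U_i(t):=\E_{u_i}[U_i(t,u_i)]\ge\max\{0,\;\E_{u_i}[U_i(v,u_i\mid t,u_i)]\}\qquad\text{for all } i,t,v.
\end{equation}
These take honest sensing for granted, and they are the constraints of \cite[Problem 1]{NBV}.

The virtual valuation is $w_i(t)=t-(1-F_i(t))/p_i(t)$. The ironed virtual valuation $\bar w_i(t)$ is the derivative, at $q=F_i(t)$, of the greatest convex minorant of $q\mapsto\int_0^q w_i(F_i^{-1}(y))\,dy$. We use the following known facts.

\begin{lemma}[Myerson \cite{Myerson}, Section 6]\label{lem:iron}
The function $\bar w_i$ is continuous and nondecreasing, and it equals $w_i$ if $w_i$ is nondecreasing. For every nondecreasing $X:[a_i,z_i]\to[0,1]$ we have $\E[w_i(t_i)X(t_i)]\le\E[\bar w_i(t_i)X(t_i)]$. Equality holds if $X(t)$ depends on $t$ only through $\bar w_i(t)$.
\end{lemma}

\section{Optimal Design of Auction Mechanisms with Hard Sensing Decisions}

By the revelation principle, it suffices to consider direct mechanisms. No separate fusion rule is needed, because the allocation may depend on all reports in any way.

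\begin{problem}\label{prob}
Maximize $U_0$ over all allocation and payment rules, subject to \eqref{eq:ic}.
\end{problem}

We first bound the value of this problem for any alphabet. Put $W=\max_i\bar w_i(t_i)$ and
\begin{equation}\label{eq:ustar}
U^*=\sum_{\bu}\mu_0(\bu)\,\E\big[(W-cL(\bu))^+\big]-Nc_p .
\end{equation}
Let $\psi^*$ be the rule that selects the CR with the largest $\bar w_i(v_i)$, breaking ties by index, and gives it the channel if and only if
\begin{equation}\label{eq:rule}
\bar w_i(v_i)>c\,L(\tilde\bu).
\end{equation}
This is a likelihood-ratio test on all $N$ decisions, with a threshold set by the winning bid.

\begin{lemma}\label{lem:bound}
Every mechanism satisfying \eqref{eq:avg}, with either kind of payment, has
\begin{equation}\label{eq:identity}
U_0=\E\Big[\sum_i\psi_i\big(Iw_i(t_i)-c(1-I)\big)\Big]-\sum_i\bar U_i(a_i)-Nc_p\;\le\;U^*.
\end{equation}
If its allocation rule is $\psi^*$, then $U_0=U^*-\sum_i\bar U_i(a_i)$.
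\end{lemma}

\begin{proof}
Let $X_i(v)=\E[I\psi_i(v,\bt_{-i},\bu)]$. Since $t_i$ is independent of all other variables, \eqref{eq:avg} gives $\bar U_i(t)\ge\bar U_i(v)+(t-v)X_i(v)$. Hence $\bar U_i$ is convex, $X_i$ is nondecreasing, and $\bar U_i(t)=\bar U_i(a_i)+\int_{a_i}^tX_i(s)\,ds$. Changing the order of integration yields
\[
\E[b_i]=\E[t_iX_i(t_i)-\bar U_i(t_i)]-c_p=\E[w_i(t_i)X_i(t_i)]-\bar U_i(a_i)-c_p,
\]
which proves the identity. By Lemma \ref{lem:iron}, replacing $w_i$ by $\bar w_i$ cannot decrease the expectation in \eqref{eq:identity}, and it leaves the expectation unchanged for $\psi^*$. Conditionally on $(\bt,\bu)$, the new expectation is $g(\bu)\sum_i\psi_i(\bar w_i(t_i)-cL(\bu))$. This is at most $g(\bu)(W-cL(\bu))^+$, with equality for $\psi^*$. Finally, $P(\bu)g(\bu)=\mu_0(\bu)$ and $\bar U_i(a_i)\ge0$.
\end{proof}

A moderator that observed $\bu$ would earn $U^*$ by running Myerson's auction for each $\bu$. We now attain $U^*$ when hard decisions are private.

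Fix the reports of all CRs other than the $i^{th}$. The rule $\psi_i^*$ is nondecreasing in $v_i$. For $j\in\{0,1\}$, define the odds and the cut-off bid
\[
L^j=L(j,\tilde\bu_{-i}),\qquad \tau^j=\inf\{v:\text{the report $(v,j)$ wins under }\psi^*\},
\]
with $\tau^j=z_i$ if no such report wins. Define two prices by
\begin{equation}\label{eq:prices}
\bbusy=\frac{\tau^1-\tau^0}{L^1-L^0},\qquad \bidle=\tau^0-L^0\,\bbusy .
\end{equation}
If $L^0=L^1$, then $\tau^0=\tau^1$ and we take $\bbusy=0$. Neither price depends on the $i^{th}$ CR's own report, and
\begin{equation}\label{eq:chord}
\bidle+L^j\,\bbusy=\tau^j\qquad\text{for } j=0,1.
\end{equation}

\begin{thrm}\label{thm:hard}
Suppose that the sensing decisions are hard.
\begin{enumerate}
\item[(a)] The rule $\psi^*$ with the collision-contingent payments
\begin{equation}\label{eq:pay}
b_i^*=\psi_i^*\big(I\,\bidle+(1-I)\,\bbusy\big)-c_p
\end{equation}
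is ex post truthful and has $U_0=U^*$. It therefore solves Problem \ref{prob}.
\item[(b)] If the hazard rate $p_i/(1-F_i)$ is nondecreasing, then $0\le\bidle\le v_i$ and $0\le\bbusy\le c$ whenever the $i^{th}$ CR wins.
\item[(c)] If no $u_i$ is independent of $\bu_{-i}$, then $\psi^*$ also has report-only payments that are Bayesian truthful and give $U_0=U^*$.
\end{enumerate}
\end{thrm}

\begin{proof}
(a) Fix the other CRs' types, reported truthfully, and let the $i^{th}$ CR have type $(t,h)$. Its posterior probability of $H_0$ is $g=1/(1+L^h)$. Every losing report gives payoff zero. By \eqref{eq:chord}, every winning report gives
\[
g\,(t-\bidle)-(1-g)\,\bbusy=g\,(t-\bidle-L^h\bbusy)=g\,(t-\tau^h),
\]
whichever decision it contains. The truthful report wins if $t>\tau^h$ and loses if $t<\tau^h$. It therefore earns $g(t-\tau^h)^+$, which is nonnegative and is the most that any report earns. Since $\tau^h\ge a_i$, we have $\bar U_i(a_i)=0$, and Lemma \ref{lem:bound} gives $U_0=U^*$.

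(b) Here $w_i(t)-w_i(s)\ge t-s$ for $t\ge s$, so $\bar w_i=w_i$. Let $\omega$ be the inverse of $w_i$, extended by the constants $a_i$ and $z_i$. It is nondecreasing and 1-Lipschitz, and
\[
\tau^j=\omega\Big(\max\Big\{cL^j,\;\max_{n\ne i}\bar w_n(v_n)\Big\}\Big).
\]
Thus the slope $\bbusy$ lies in $[0,c]$. If the report $(v_i,j)$ wins, then $v_i\ge\tau^j\ge w_i(\tau^j)\ge cL^j$, where the last step uses continuity of $w_i$. So $\bidle=\tau^j-L^j\bbusy$ lies in $[0,v_i]$.

(c) We use the device of \cite{CM}. Some event determined by $\bu_{-i}$ has different probabilities given $u_i=0$ and given $u_i=1$. An affine function $Y_i(\bu_{-i})$ of its indicator therefore satisfies $\E[Y_i\mid u_i=h]=h$ for $h=0,1$. Let $B_h(v,j)$ be the expectation of \eqref{eq:pay} when the $i^{th}$ CR has true decision $h$ and reports $(v,j)$. This does not depend on its true valuation. Charge instead
\[
B_0(v,j)+\big(B_1(v,j)-B_0(v,j)\big)\,Y_i(\tilde\bu_{-i}).
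\]
Every type has the same expected payment as before, for every report. So \eqref{eq:ic} and $U_0$ are preserved.
\end{proof}

The condition in (c) holds for conditionally independent sensors whose detection and false-alarm probabilities differ, because then $\mathrm{Cov}(u_i,u_n)=\pi_0\pi_1(P_{d_i}-P_{f_i})(P_{d_n}-P_{f_n})\ne0$. The bets in (c) can be large when the correlation is weak. Under the hypothesis of (b), the prices in (a) stay bounded however weak the sensors are.

In general, report-only payments cannot make $\psi^*$ ex post truthful; compare \cite[Theorem 1]{Bergemann}. Suppose that competition sets the cut-off, so that $\tau^0=\tau^1=\tau\in(a_i,z_i)$, and that $L^0\ne L^1$. All winning reports must then carry one payment, and all losing reports another. Their difference must equal both $\tau/(1+L^0)$ and $\tau/(1+L^1)$, which is impossible.

\section{Feasibility, Comparison and Multiple Primary Users}

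\subsection{Feasibility of the Proposed Auction}

Following \cite{NBV}, call a truthful auction \emph{feasible} if $U_0\ge0$. For hard decisions, Lemma \ref{lem:bound} and Theorem \ref{thm:hard} show that a feasible auction with all $N$ CRs participating exists if and only if $U^*\ge0$. Under the condition of Theorem \ref{thm:hard}(c), the same criterion applies to report-only payments.

\subsection{Comparison with a Fixed Fusion Rule}

Consider a fusion rule that declares the channel idle when $\bu\in A$, and put $q_h=\sum_{\bu\in A}\mu_h(\bu)$. With regular valuations and honest sensing, the auction of \cite[Theorem 1]{NBV} earns
\[
T(A)=\E[(q_0W-cq_1)^+]-Nc_p .
\]

\begin{lemma}\label{lem:compare}
We have $T(A)\le U^*$ for every $A$. The inequality is strict for every $A$ if there are $\bu,\bu'$ such that both $\{cL(\bu)<W<cL(\bu')\}$ and $\{W>cL(\bu')\}$ have positive probability.
\end{lemma}

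\begin{proof}
For each profile $\mathbf{s}$, let $y_{\mathbf{s}}=\mu_0(\mathbf{s})(W-cL(\mathbf{s}))$. Then $(\sum_{\mathbf{s}\in A}y_{\mathbf{s}})^+\le\sum_{\mathbf{s}}y_{\mathbf{s}}^+$, and taking expectations gives the first claim. If $\bu'\in A$, this inequality is strict on the first event, where $y_{\bu'}<0<y_{\bu}$. If $\bu'\notin A$, it is strict on the second event.
\end{proof}

The difference between \eqref{eq:ic} and \eqref{eq:avg} also matters. Take conditionally i.i.d.\ sensors, discard the winner's decision, and use the payments of \cite[Theorem 1]{NBV}, which do not depend on $\bu$. A CR that has seen $u_i$ then ranks bids as if its valuation were $t_iP(H_0\mid u_i)/\pi_0$. For $\pi_0=0.8$, $P_f=0.1$ and $P_d=0.9$, this is $5t_i/13$ after a busy decision. That auction therefore need not satisfy \eqref{eq:ic}.

\subsection{Multiple Primary Users}

Suppose now that there are $K$ channels and that each CR makes a hard decision about each of them, at total cost $c_p$. The state and the decisions of each channel follow the sensing model above, independently across channels. Each CR can use one channel and earns $t_i$ if that channel is idle. Each channel carries at most one CR, and each collision costs $c$. Payments may depend on the states of the \emph{allocated} channels only. The new difficulty is that a CR can lie about a channel and keep it out of use, so that the lie is never tested.

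Let $g_n$ be the posterior probability that channel $n$ is idle. Sort the channels as $g_{(1)}\ge g_{(2)}\ge\cdots$ and the CRs as $\bar w_{(1)}\ge\bar w_{(2)}\ge\cdots$, breaking ties by index. For $\nu\le\min\{N,K\}$, the \emph{assortative rule} gives the $\nu^{th}$ channel to the $\nu^{th}$ CR if and only if $g_{(\nu)}(\bar w_{(\nu)}+c)>c$. The ranks that pass this test form an initial segment.

\begin{thrm}\label{thm:multi}
In this $K$-channel model, every Bayesian truthful mechanism has
\[
U_0\le\E\Big[\sum_{\nu\le\min\{N,K\}}\big(g_{(\nu)}(\bar w_{(\nu)}+c)-c\big)^+\Big]-Nc_p .
\]
The assortative rule has collision-contingent payments that are ex post truthful and attain this bound. A CR that gets no channel is only refunded $c_p$.
\end{thrm}

\begin{proof}
Repeat the proof of Lemma \ref{lem:bound}, with $X_i(v)$ the probability of receiving an idle channel. It bounds $U_0+Nc_p$ by the expected maximum weight of a matching, where the pair $(i,n)$ has weight $g_n(\bar w_i+c)-c$. Pairs of nonpositive weight can be dropped, after which every matched CR has $\bar w_i+c>0$. By the rearrangement inequality, such a matching with $k$ pairs weighs at most $\sum_{\nu\le k}(g_{(\nu)}(\bar w_{(\nu)}+c)-c)$. This proves the bound. As before, the assortative rule attains it if it is truthful with $\bar U_i(a_i)=0$.

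Fix the other CRs' truthful reports. For a vector $s\in\{0,1\}^K$ of decisions of the $i^{th}$ CR, the posterior of channel $n$ is a function $g_n(s_n)$. Let $\nu(t)$ be the rank of this CR when it bids $t$. For a set $\mathcal A$ of channels, let $\gamma$ be the $\nu(t)^{th}$ largest of the numbers $g_n(s_n)$, $n\in\mathcal A$, with $\gamma=0$ if $\nu(t)>|\mathcal A|$. Define
\[
x^{\mathcal A}(t,s)=\gamma\,\one\{\gamma(\bar w_i(t)+c)>c\},\qquad V^{\mathcal A}(t,s)=\int_{a_i}^tx^{\mathcal A}(y,s)\,dy .
\]
We omit the superscript when $\mathcal A$ contains all channels. Then $x(t,s)$ is the probability that the truthful type $(t,s)$ gets an idle channel. The function $x^{\mathcal A}$ is nondecreasing in $t$ and in $\mathcal A$. So $V^{\mathcal A}$ is convex in $t$, and $V^{\mathcal A}\le V$.

Suppose that the report $(v,s')$ wins channel $n^*$, and let $\mathcal A$ be the set of all channels allocated after this report. We claim that
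\begin{equation}\label{eq:used}
x^{\mathcal A}(t,s')=x(t,s')\qquad\text{for all }t\le v.
\end{equation}
If $(t,s')$ loses, both sides are zero. If it wins, rank $\nu(t)$ passes the test at bid $t$. Raising the bid to $v$ lowers no order statistic $\bar w_{(\nu)}$, so that rank still passes. Hence $\nu(t)\le|\mathcal A|$. Since $\mathcal A$ consists of the best $|\mathcal A|$ channels under $s'$, \eqref{eq:used} follows.

For this report, define
\[
\phi(s)=\max_{t\in[a_i,z_i]}\big\{t\,g_{n^*}(s_{n^*})-V^{\mathcal A}(t,s)\big\}.
\]
This depends on $s$ only through $(g_n(s_n))_{n\in\mathcal A}$, which ranges over a product of sets of size at most two. By interpolation there is a polynomial $\Pi$, of degree at most one in each variable, with $\Pi((g_n(s_n))_{n\in\mathcal A})=\phi(s)$ for all $s$. Charge $\Pi((I_n)_{n\in\mathcal A})-c_p$, where $I_n$ indicates that channel $n$ is idle. The $I_n$ are independent given all true decisions. So a CR with true decisions $s$ expects to pay $\phi(s)-c_p$.

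A type $(t,s)$ making this report thus earns
\[
t\,g_{n^*}(s_{n^*})-\phi(s)\le V^{\mathcal A}(t,s)\le V(t,s).
\]
For $(t,s)=(v,s')$, both inequalities are equalities. Indeed, by \eqref{eq:used}, $g_{n^*}(s'_{n^*})=x^{\mathcal A}(v,s')$ is a subgradient of $V^{\mathcal A}(\cdot,s')$ at $v$, and $V^{\mathcal A}(v,s')=V(v,s')$. A losing report earns $0\le V(t,s)$, and $V(t,s)=0$ if the truthful report loses. So truthful reporting earns $V(t,s)$ and is optimal. Finally, $V(a_i,s)=0$.
\end{proof}

\section{Truthful Revelation of Soft Sensing Decisions}

We return to one channel. Two prices can match two cut-offs in \eqref{eq:chord}, but in general they cannot match three. We show that competition in a large symmetric network provides another way to obtain truthfulness.

\begin{assm}\label{assm:soft}
The following are fixed as $N$ grows, as are $\pi_0$, $c_p$ and $c>0$.
\begin{itemize}
\item Given the PU state, the $u_i$ are i.i.d.\ on $\{1,\dots,m\}$ with $m\ge2$. We have $P(u_i=j\mid H_0)=\alpha_j>0$ and $P(u_i=j\mid H_1)=\alpha_j\ell_j$, where $0<\ell_1<\dots<\ell_m$.
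\item The valuations are i.i.d.\ on $[a,z]$, with distribution $F$ and density $p$. For some $\sigma>0$, their virtual valuation satisfies $w(t)-w(s)\ge\sigma(t-s)$ for all $t\ge s$.
\end{itemize}
\end{assm}

A nondecreasing hazard rate gives $\sigma=1$. For $m\ge3$, the belief of a CR with decision 2 about the state and the other CRs is a mixture of its beliefs after decisions 1 and 3. So the condition of \cite{CM} fails even for the sensing decision alone.

Let $\OPT_N$ be the supremum of $U_0$ over Bayesian truthful mechanisms with report-only payments. Let $r=\min\{t:w(t)\ge0\}$ be the reserve price. We have $r<z$, because $w(z)=z>0$. The function $y\mapsto\sum_j\alpha_j\ell_j^{\,y}$ is strictly convex and equals 1 at $y=0$ and $y=1$. Let $\lambda\in(0,1)$ be its minimizer, and let
\[
Z=\sum_j\alpha_j\ell_j^\lambda<1
\]
be its minimum, the Chernoff coefficient of one sensor.

Write $P_0$ and $\E_0$ for probability and expectation given $H_0$. Put $\kappa=c\pi_1/\pi_0$, so that $cL(\bu)=\kappa\prod_n\ell_{u_n}$. The false-alarm probabilities of the test \eqref{eq:rule} at winning bid $t$ are
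\[
e(t)=P_0\big(cL(\bu)\ge w(t)\big),\qquad e_j(t)=P_0\big(cL(\bu)\ge w(t)\mid u_i=j\big).
\]
They are nonincreasing in $t$, and $e_j\le Me$ with $M=1/\min_j\alpha_j$. In this section, let
\[
G(t)=F(t)^{N-1},\qquad X_j(t)=G(t)\,(1-e_j(t)),\qquad V_j(t)=\int_a^tX_j(s)\,ds .
\]
Thus $X_j(t)$ is the probability, given $H_0$, that the report $(t,j)$ wins under $\psi^*$. It is nondecreasing in $t$ and vanishes for $t<r$.

The first lemma reduces truthfulness to finding supporting planes for $(t,\ell_j)\mapsto V_j(t)$, as in \cite{Rochet}. It repairs any error with a quadratic reward, the usual device of proper scoring rules.

\begin{lemma}\label{lem:implement}
Let Assumption \ref{assm:soft} hold, and let $d=\min_j(\ell_{j+1}-\ell_j)$. Suppose that $\xi\ge0$ and bounded measurable functions $\theta_j$ satisfy
\begin{equation}\label{eq:gamma}
\Gamma:=V_j(v)+(t-v)X_j(v)-\theta_j(v)(\ell_h-\ell_j)-V_h(t)\le\xi
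\end{equation}
for all $t,v$ and all $h\ne j$. Then $\psi^*$ has Bayesian truthful report-only payments with $U_0\ge U^*-N\xi\ell_m^2/d^2$.
\end{lemma}

\begin{proof}
Put $k=\xi/d^2$. For each $i$, fix another CR $n$ and let
\[
Y_i=\frac{\one\{\tilde u_n=m\}-\alpha_m}{\alpha_m(\ell_m-1)} .
\]
Under truthful reporting, $Y_i$ has mean 0 given $H_0$ and mean 1 given $H_1$. For the report $(v,j)$, set
\[
\beta=\theta_j(v)-2k\ell_j,\qquad B_0=vX_j(v)-V_j(v)-k\ell_j^2-\beta\ell_j,\qquad B_1=\frac{\pi_0}{\pi_1}\beta,
\]
and charge $B_0+(B_1-B_0)Y_i-c_p$. A CR with decision $h$ has posterior odds $\pi_1\ell_h/\pi_0$ for $H_1$. By conditional independence,
\begin{equation}\label{eq:affine}
\frac{U_i(v,j\mid t,h)}{P(H_0\mid u_i=h)}=tX_j(v)-B_0-\frac{\pi_1}{\pi_0}\ell_hB_1
=V_h(t)+k\ell_h^2+\big[\Gamma-k(\ell_h-\ell_j)^2\big].
\end{equation}
The bracket is zero for the truthful report. It is nonpositive for $j=h$, because $V_j$ is convex with subgradient $X_j$. It is nonpositive for $j\ne h$ by \eqref{eq:gamma}. Hence \eqref{eq:ic} holds and $\bar U_i(a)\le k\ell_m^2$. Lemma \ref{lem:bound} completes the proof.
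\end{proof}

The next lemma describes how one decision affects the false-alarm probability. It is an instance of the Gibbs conditioning principle (see the conditional limit theorem in \cite[Ch.~11]{CT}). We give a proof because we need uniformity in $t$.

\begin{lemma}\label{lem:gibbs}
Under Assumption \ref{assm:soft}, $e(t)\le Z^N(\kappa/w(t))^\lambda$ whenever $w(t)>0$. Moreover, if $w(r_1)>0$, then as $N\to\infty$,
\[
\frac{e_j(t)}{e(t)}\to\frac{\ell_j^\lambda}{Z}\qquad\text{uniformly in }t\in[r_1,z].
\]
\end{lemma}

\begin{proof}
Let $S=\sum_n\log\ell_{u_n}$ and $\mathcal E_t=\{S\ge\log(w(t)/\kappa)\}$, so that $e(t)=P_0(\mathcal E_t)$. Let $\tilde P$ make the decisions i.i.d.\ with probabilities $\tilde\alpha_j=\alpha_j\ell_j^\lambda/Z$. Then
\begin{equation}\label{eq:tilt}
P_0(\bu)=Z^N\exp(-\lambda S)\,\tilde P(\bu),
\end{equation}
which gives the first claim.

By the choice of $\lambda$, each term of $S$ has mean zero under $\tilde P$. Its variance is positive. Choose $D$ with $|\log(w(t)/\kappa)|\le D$ on $[r_1,z]$. For $t$ in this interval,
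\[
P_0(\mathcal E_t)\ge Z^N\exp\big(-\lambda(D+\sqrt N)\big)\,\tilde P\big(D\le S\le D+\sqrt N\big),
\]
and the last factor has a positive limit by the central limit theorem. Let $f_j$ be the fraction of CRs with decision $j$. For $\varepsilon>0$, \eqref{eq:tilt} and Hoeffding's inequality give
\[
P_0\big(\mathcal E_t\cap\{|f_j-\tilde\alpha_j|>\varepsilon\}\big)\le 2Z^N\exp(\lambda D-2N\varepsilon^2).
\]
Dividing shows that $\E_0[f_j\mid\mathcal E_t]\to\tilde\alpha_j$ uniformly in $t$. The event $\mathcal E_t$ is symmetric in the CRs, so $\E_0[f_j\mid\mathcal E_t]=P_0(u_i=j\mid\mathcal E_t)=\alpha_je_j(t)/e(t)$.
\end{proof}

Since $0<\lambda<1$, the limit in Lemma \ref{lem:gibbs} is strictly concave in $\ell_j$. Away from the reserve price, this makes the rent $V_j(t)$, which a CR receives anyway for its valuation, strictly convex in $\ell_j$. The rent can then serve as the reward for honest sensing. In the following proof, a false decision costs an amount of first order in the false-alarm probability, while adjusting the bid recovers only an amount of second order.

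\begin{thrm}\label{thm:soft}
Let Assumption \ref{assm:soft} hold.
\begin{enumerate}
\item[(a)] If $w(a)>0$, then for all sufficiently large $N$ the rule $\psi^*$ has Bayesian truthful report-only payments with $U_0=U^*$. In particular, $\OPT_N=U^*$.
\item[(b)] In general, for every $\rho>F(r)$ and all sufficiently large $N$, the rule $\psi^*$ has such payments with $U_0\ge U^*-(\rho Z)^N$.
\end{enumerate}
\end{thrm}

\begin{proof}
If $w(a)>0$, then $r=a$, and we take $r_1=r_2=r_3=a$. Otherwise we fix $r<r_1<r_2<r_3<z$ with $F(r_3)<\rho$. In both cases $w(r_1)>0$, so $e(r_1)\to0$ by Lemma \ref{lem:gibbs}. Define
\[
\xi=M\int_r^{r_3}G(s)e(s)\,ds,\qquad
\theta_j(v)=\one\{v\ge r_2\}\,\frac{\lambda\ell_j^{\lambda-1}}{Z}\int_{r_1}^vG(s)e(s)\,ds .
\]
If $w(a)>0$, then $\xi=0$. Otherwise $w(s)\ge\sigma(s-r)$ for $s\ge r$, and Lemma \ref{lem:gibbs} gives
\[
\xi\le M F(r_3)^{N-1}Z^N\int_r^{r_3}\Big(\frac{\kappa}{\sigma(s-r)}\Big)^\lambda ds .
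\]
The integral is finite because $\lambda<1$, so $N\xi=o((\rho Z)^N)$. By Lemma \ref{lem:implement}, both parts follow once we verify \eqref{eq:gamma} for large $N$. Fix $h\ne j$. None of the thresholds on $N$ below depends on $t$ or $v$.

\smallskip\noindent\emph{CASE-1} [$v<r_2$]. This case arises only if $w(a)\le0$. For large $N$ and all $s\ge r_3$,
\[
X_h(s)\ge G(r_3)/2\ge G(r_2)\ge X_j(v).
\]
So $\Gamma$ is nonincreasing in $t$ on $[r_3,z]$, and we may assume $t\le r_3$. Since $\theta_j(v)=0$ and $V_j$ is convex, $\Gamma\le V_j(t)-V_h(t)$. This is zero for $t\le r$. For $t>r$ it equals $\int_r^tG\,(e_h-e_j)\,ds\le\xi$.

\smallskip\noindent\emph{CASE-2} [$v\ge r_2$]. If $v=a$, then $\Gamma=-V_h(t)\le0$. So assume $F(v)>0$, and write $\Gamma=\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=V_j(v)-V_h(v)-\theta_j(v)(\ell_h-\ell_j),\qquad
\Gamma_2=\int_v^t\big(X_j(v)-X_h(s)\big)\,ds .
\]
Let $p_{\min}$ and $p_{\max}$ be the extreme values of $p$.

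We first bound $\Gamma_1$. By strict concavity there is a constant $\delta>0$ such that $\ell_h^\lambda-\ell_j^\lambda-\lambda\ell_j^{\lambda-1}(\ell_h-\ell_j)\le-2\delta Z$ for all $h\ne j$. By Lemma \ref{lem:gibbs}, for large $N$ and all $s\in[r_1,z]$,
\[
e_h(s)-e_j(s)-\frac{\lambda\ell_j^{\lambda-1}}{Z}(\ell_h-\ell_j)\,e(s)\le-\delta\,e(s).
\]
Now $V_j(v)-V_h(v)=\int_r^vG\,(e_h-e_j)\,ds$, and the part over $[r,r_1]$ is at most $\xi$. Hence
\begin{equation}\label{eq:g1}
\Gamma_1\le\xi-\delta\,e(v)\int_{r_1}^vG(s)\,ds
\le\xi-\delta\,e(v)\,\frac{F(v)^N-F(r_1)^N}{Np_{\max}}
\le\xi-\frac{\delta\,e(v)F(v)^N}{2Np_{\max}} .
\end{equation}
The last step uses $F(r_1)^N\le F(r_2)^N/2$, which holds for large $N$ under either choice of $r_1,r_2$.

We next bound $\Gamma_2$. Put $\eta=Me(v)$ and $\Delta=F(v)/((N-1)p_{\min})$. For large $N$ we have $\eta\le1/2$. If $s\ge v$, Bernoulli's inequality gives $G(s)\ge G(v)(1+(s-v)/\Delta)$. Also $e_h(s)\le\eta$ and $X_j(v)\le G(v)$. Therefore
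\[
X_j(v)-X_h(s)\le G(v)\Big[\eta-\frac{s-v}{2\Delta}\Big].
\]
If $s\le v$, then $F(s)\le F(v)-p_{\min}(v-s)$, so $X_h(s)\le G(s)\le G(v)\exp(-(v-s)/\Delta)$. Also $X_j(v)\ge G(v)(1-\eta)$. Therefore
\[
X_h(s)-X_j(v)\le G(v)\Big[\eta-1+\exp\Big(-\frac{v-s}{\Delta}\Big)\Big].
\]
Both right-hand sides are at most $\eta G(v)$. Both are nonpositive once $|s-v|\ge2\eta\Delta$, because $\exp(-2\eta)\le1-\eta$ for $\eta\le1/2$. So, whether $t\ge v$ or $t\le v$,
\begin{equation}\label{eq:g2}
\Gamma_2\le2\eta^2\Delta\,G(v)\le\frac{4M^2e(v)^2F(v)^N}{Np_{\min}} .
\end{equation}
Adding \eqref{eq:g1} and \eqref{eq:g2}, and using $e(v)\le e(r_1)$, we obtain
\[
\Gamma\le\xi+\frac{e(v)F(v)^N}{N}\Big[\frac{4M^2e(r_1)}{p_{\min}}-\frac{\delta}{2p_{\max}}\Big].
\]
The bracket is negative for large $N$, since $e(r_1)\to0$. This proves \eqref{eq:gamma}.
\end{proof}

For example, part (a) applies to valuations uniform on $[a,z]$ with $z<2a$. For valuations uniform on $[0,1]$, part (b) bounds the loss by $(Z/2+o(1))^N$.

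We close the section with two lower bounds. Call a mechanism \emph{winner-blind} if $\psi_i>0$ only when $v_i$ is a highest bid, and $\psi_i$ does not depend on $\tilde u_i$. In a symmetric network, the auction of \cite{NBV} with the winner's decision discarded is of this kind.

\begin{thrm}\label{thm:lower}
Let Assumption \ref{assm:soft} hold with $m\ge3$.
\begin{enumerate}
\item[(a)] There is a constant $C>0$ such that, for all sufficiently large $N$, every winner-blind mechanism satisfying \eqref{eq:avg} has $U_0\le U^*-CN^{-m}Z^N$.
\item[(b)] If the valuations are uniform on $[0,1]$, then $\OPT_N<U^*$ for all sufficiently large $N$.
\end{enumerate}
\end{thrm}

\begin{proof}
(a) Let $\Lambda$ be the product of the likelihood ratios $\ell_{u_n}$ of the $N-1$ CRs other than the highest bidder. Under $P_0$ it is independent of $W$. In \eqref{eq:identity}, average over the PU state and the highest bidder's decision. This gives $U_0+Nc_p\le\pi_0\E_0[(W-\kappa\Lambda)^+]$ for a winner-blind mechanism. Put $y_j=W-\kappa\Lambda\ell_j$, so that $\sum_j\alpha_jy_j=W-\kappa\Lambda$. By \eqref{eq:ustar},
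\[
U^*-U_0\ge\pi_0\,\E_0\Big[\sum_j\alpha_jy_j^+-\Big(\sum_j\alpha_jy_j\Big)^+\Big]
\ge\pi_0\,\E_0\big[\min\{\alpha_1y_1^+,\;\alpha_m(-y_m)^+\}\big].
\]
Since $m\ge3$, there is a closed interval $\mathcal J$ of length $\log(\ell_2/\ell_1)$ inside the open interval $(\log(z/(\kappa\ell_m)),\log(z/(\kappa\ell_1)))$. The minimum above exceeds a positive constant when $\log\Lambda\in\mathcal J$ and $W$ is close enough to $z$. Also $W\to z$ in probability. It remains to bound $P_0(\log\Lambda\in\mathcal J)$ from below.

Choose integer counts $n_j=(N-1)\tilde\alpha_j+O(1)$ with sum $N-1$. Then $\sum_jn_j\log\ell_j=O(1)$. Moving $O(1)$ units between $n_1$ and $n_2$ brings this sum into $\mathcal J$, because each move changes it by the length of $\mathcal J$. By Stirling's formula, the resulting counts have $\tilde P$-probability of order $N^{-(m-1)/2}$. By \eqref{eq:tilt} for $N-1$ sensors, their $P_0$-probability is at least a constant times $N^{-m}Z^N$.

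(b) Here $w(t)=2t-1$. Let $\tau_j=(1+\kappa\ell_j\ell_1^{N-1})/2$. Since $\ell_1<1$, we have $\tau_3<1$ for large $N$. Fix such an $N$, and suppose that a sequence of Bayesian truthful mechanisms has $U_0\to U^*$.

By \eqref{eq:identity}, $U_i(0,h)\to0$ for all $i,h$, and the expectation in \eqref{eq:identity} tends to its maximum. Almost surely the numbers $cL(\bu),w(t_1),\dots,w(t_N)$ are distinct, so the pointwise maximizer $\psi^*$ is unique. It follows that $\psi\to\psi^*$ in probability, and hence in $L^1$.

Let $\hat U(t,h)=U_1(t,h)/P(H_0\mid u_1=h)$. The envelope argument of Lemma \ref{lem:bound}, with $h$ fixed, shows that $\hat U(t,h)-\hat U(0,h)$ is the integral over $s\in[0,t]$ of the expected allocation to the report $(s,h)$ given $H_0$. Thus $\hat U(t,h)\to V_h(t)$. As in the first equality of \eqref{eq:affine}, each report gives a normalized payoff that is affine in $(t,\ell_h)$. So $\hat U$ is a maximum of affine functions of $(t,\ell_h)$. Write $\ell_2=\gamma\ell_1+(1-\gamma)\ell_3$ with $0<\gamma<1$, and note that $\tau_2=\gamma\tau_1+(1-\gamma)\tau_3$. Convexity passes to the limit and gives, for small $\varepsilon>0$,
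\[
V_2(\tau_2+\gamma\varepsilon)\le\gamma V_1(\tau_1+\varepsilon)+(1-\gamma)V_3(\tau_3).
\]
The report $(t,j)$ never wins if $t\le\tau_j$. For $t$ slightly above $\tau_j$, it wins just when $t$ is the highest bid and all other decisions equal 1. Hence $V_j(\tau_j)=0$, and the right derivative of $V_j$ at $\tau_j$ is $(\alpha_1\tau_j)^{N-1}$. Dividing by $\gamma\varepsilon$ and letting $\varepsilon\to0$ gives $\tau_2\le\tau_1$, a contradiction.
\end{proof}

Since $F(r)<1$, we may take $\rho<1$ in Theorem \ref{thm:soft}(b). Its loss is then exponentially smaller than the lower bound in Theorem \ref{thm:lower}(a). Theorem \ref{thm:lower}(b) shows that, for $m\ge3$, exact attainment depends on the valuations and cannot follow from a condition on these sensors alone.

\section{Numerical Results}

We evaluate the formulas for two CRs with valuations uniform on $[0,1]$ and conditionally independent hard decisions. As in \cite{NBV}, we take $\pi_0=0.8$, $P_f=0.1$ and $P_d=0.9$. No simulation is needed, since for $0\le k\le1$,
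\[
\E[(W-k)^+]=1-k-\tfrac23\Big[1-\big(\tfrac{1+k}{2}\big)^3\Big].
\]
The table lists $U_0+Nc_p$. The first two columns of results are only required to satisfy \eqref{eq:avg}.

\begin{center}
\begin{tabular}{cccc}
\hline\hline
$c$ & Best winner-blind auction & Best fixed fusion rule, honest sensing & Theorem \ref{thm:hard}\\
\hline
2 & 0.2706 & 0.2749 & 0.2835\\
5 & 0.2286 & 0.2625 & 0.2625\\
36 & 0 & 0.2181 & 0.2181\\
\hline\hline
\end{tabular}
\end{center}

With $c=36$ and $c_p=0.02$, no winner-blind auction is feasible, whereas ours earns about $0.178$. To illustrate the contract, let $c=2$ and suppose that the second CR bids $0.6$ and reports an idle channel. For the first CR, $(L^0,L^1)=(1/324,1/4)$ and $(\tau^0,\tau^1)=(0.6,0.75)$. By \eqref{eq:prices}, it pays about $0.598$ after a successful transmission and $0.6075$ after a collision, less the refund $c_p$.

\section{Conclusion and Future Directions}

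With independent valuations, hard decisions and collision-contingent payments, strategic sensing costs the moderator nothing, even under ex post constraints. The same is true for several independent channels with unit-demand CRs. For soft decisions under Assumption \ref{assm:soft}, Bayesian truthfulness costs nothing in large networks when $w(a)>0$, and at most $(F(r)Z+o(1))^N$ otherwise.

Several questions remain. We have not found the exact optimum for soft decisions in small or asymmetric networks, or when $w(a)\le0$, and we have not estimated the network size required by Theorem \ref{thm:soft}. Our incentives are weak for CRs that cannot win, and we do not address collusion or the option of not sensing at all. Channels with correlated PU activity are also left open.

\begin{thebibliography}{99}

\bibitem{NBV} V. S. S. Nadendla, S. Brahma, and P. K. Varshney, ``Optimal spectrum auction design with two-dimensional truthful revelations under uncertain spectrum availability,'' arXiv:1403.6807, 2014.

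\bibitem{Myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, no. 1, pp. 58--73, 1981.

\bibitem{CM} J. Cr\'emer and R. P. McLean, ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica}, vol. 56, no. 6, pp. 1247--1257, 1988.

\bibitem{MR} R. P. McAfee and P. J. Reny, ``Correlated information and mechanism design,'' \emph{Econometrica}, vol. 60, no. 2, pp. 395--421, 1992.

\bibitem{FL} V. Farinha Luz, ``Surplus extraction with rich type spaces,'' \emph{J. Econ. Theory}, vol. 148, pp. 2749--2762, 2013.

\bibitem{Hansen} R. G. Hansen, ``Auctions with contingent payments,'' \emph{Amer. Econ. Rev.}, vol. 75, no. 4, pp. 862--865, 1985.

\bibitem{RS} M. H. Riordan and D. E. M. Sappington, ``Optimal contracts with public ex post information,'' \emph{J. Econ. Theory}, vol. 45, no. 1, pp. 189--199, 1988.

\bibitem{Mezzetti} C. Mezzetti, ``Mechanism design with interdependent valuations: Efficiency,'' \emph{Econometrica}, vol. 72, no. 5, pp. 1617--1626, 2004.

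\bibitem{Bergemann} D. Bergemann, M. Bojko, P. D\"utting, R. Paes Leme, H. Xu, and S. Zuo, ``Data-driven mechanism design: Jointly eliciting preferences and information,'' arXiv:2412.16132, 2024.

\bibitem{MP} R. McLean and A. Postlewaite, ``Informational size and efficient auctions,'' \emph{Rev. Econ. Stud.}, vol. 71, no. 3, pp. 809--827, 2004.

\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol. 16, no. 2, pp. 191--200, 1987.

\bibitem{SS} H. Sato and R. Shirakawa, ``Allocating common-value goods,'' arXiv:2512.20001, 2025, revised 2026.

\bibitem{Duan} L. Duan, A. W. Min, J. Huang, and K. G. Shin, ``Attack prevention for collaborative spectrum sensing in cognitive radio networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 30, no. 9, 2012.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

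\end{thebibliography}

\end{document}
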